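# Edge-by-Edge Convergence of Asynchronous ADMM via a Data Exchange Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study feasible convex problems with $m$ local consensus constraints, in which the variable shared on edge $e$ lies in a ball of known radius $R_e$. We give an asynchronous ADMM for a computation-free server. After $K$ clock cycles, its running averages satisfy every constraint $e$ to within $O(R_e\tau_e\Lambda/K)$. Here $\tau_e$ is the longest delay of the two agents on that edge, and $\Lambda$ is logarithmic in $m$, $K$ and the scale of the objective. All other agents may be arbitrarily slow or may stop. If none stops, the cost is within a chosen tolerance above the optimum, and this tolerance affects only $\Lambda$. Strong convexity, a saddle point and knowledge of the delays are not required. In contrast, ADMM with fixed penalties can need order $\sqrt m$ iterations to halve its largest residual. The logarithm of $m$ cannot be removed. For feasibility problems with radius $R$, delay bound $\tau$ and $\ln K\ll\ln m\ll K/\tau$, every algorithm in which only coupled agents exchange messages has worst-case residual at least $(0.96-o(1))R\tau\ln m/K$. A non-quadratic variant of our method attains $(1+o(1))R(2\tau-1)\ln m/K$, so for $\tau=1$ it is asymptotically optimal to within 4%.**

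## I. Introduction

In many networked optimisation problems, such as those arising in markets and power systems, each constraint asks two agents to agree on a shared quantity. An approximate solution can be implemented only if all of these agreements nearly hold. A small average residual is of little use to the pair whose residual is large.

Convergence results for the alternating direction method of multipliers (ADMM) [2] usually bound a sum over the network. When such a bound is applied to one constraint, it deteriorates polynomially with the size of the network and with the delays of remote agents. Yet the purpose of asynchrony is to keep a slow agent from holding back the others. This paper asks whether *every constraint can converge at the speed of its own two agents*. We show that it can, up to a logarithmic factor, and that this factor is necessary when only coupled agents communicate.

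### A. Related Work

Our starting point is the work of Pan and Cannon [1], who replace the aggregator of [3] by a server that only records and forwards data. Agents rebuild the multipliers from the recorded history. The conditions of [1] can be checked edge by edge, but they require strong convexity and known delay bounds. The conclusion is global: the summed residual is at most $C_1/K$, where $C_1$ has a term for every edge.

Convergence without strong convexity is known for asynchronous projective splitting [4], and for delay-agnostic and loss-tolerant forms of ADMM [5], [6]. Zhang and Jaillet [7] bound a global duality gap in terms of a weighted average of prescribed update periods. These works do not give each constraint a rate of its own.

Two lines of work obtain a logarithmic dependence on problem size in synchronous settings. Sherman's area-convexity method [8] and its successors [9], [10] solve explicit bilinear problems, such as $\ell_\infty$ regression over a box, in $O(\epsilon^{-1}\log m)$ iterations. Network decomposition methods [11], [12] treat certain linear and convex programs by collecting the complete data of large clusters. Lower bounds based on locally tree-like graphs and on subdivision appear in [13], [14], and our lower bound adapts these ideas.

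The algorithm also has several known ingredients. Its basic step is Peaceman–Rachford splitting [15] applied on edges, as in [6], and its energy identity is that of wave variables [16]. Adaptive penalties are studied in [17], [18], exponential multipliers in [19], and step sizes driven by a running maximum in [20]. The product form of our non-quadratic rule is in the spirit of the regulariser of [8]. Handling delay with a pool of independent copies of a method comes from online learning [21], [22].

### B. Contribution

For feasible convex problems with known bounds on the shared variables, we prove the following.

- Under any schedule, each residual is at most $\kappa R_e(2\tau_e-1)\Lambda/K$ (Theorem 1). One may take $\kappa=3$ with ordinary ADMM subproblems, or any $\kappa>1$ with a non-quadratic rule. At each contact with the server, an agent solves one local problem and uploads only its solution.
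- No algorithm restricted to messages between coupled agents can remove the factor $\ln m$, even with unlimited computation and message size (Theorem 2). For synchronous feasibility problems with $\ln K\ll\ln m\ll K$, the two bounds agree to within 4% (Corollary 1).

To our knowledge, these are the first such edgewise rates for an asynchronous method. They concern residuals and total cost. They do not bound the distance of an individual decision from its optimal value.

Section II states the problem and shows the limitation of fixed penalties. Section III presents the algorithm, Section IV gives the lower bound, and Section V concludes. The main proofs are in the Appendix.

### C. Notation

Norms are Euclidean, $\partial h$ is the subdifferential of $h$, and $\operatorname{dom}h$ is the set on which $h$ is finite. We write $e\ni i$ if agent $i$ is an endpoint of edge $e$, and $\mathcal B_e=\{v\in\mathbb R^{d_e}:\|v\|\le R_e\}$.

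## II. Problem Statement

### A. Optimisation with Local Consensus

The agents are the vertices of a finite graph with $m$ edges. Agent $i$ controls $x_i=(x_{ie})_{e\ni i}$, where $x_{ie}\in\mathbb R^{d_e}$. Each edge $e=(i,j)$ is given an arbitrary orientation and has residual $r_e(x)=x_{ie}-x_{je}$. The problem is

$$
\mathcal P:\quad \min_x\ h(x)\overset{\rm def}{=}\sum_i h_i(x_i)\quad\text{subject to}\quad r_e(x)=0\ \ \forall e. \tag{1}
$$

**Assumption 1.**

(a) *Each $h_i$ is closed, proper and convex, and $\operatorname{dom}h_i\subseteq\prod_{e\ni i}\mathcal B_e$. Both endpoints of $e$ know $R_e>0$.*

(b) *Problem $\mathcal P$ has a feasible point of finite cost.*

By compactness there is a solution $x^*$. We denote its value on edge $e$ by $x_e^*$ and its cost by $h^*$. The cost of coupling,

$$
\Gamma\overset{\rm def}{=}h^*-\sum_i\min h_i,
$$

is finite and nonnegative. If every $h_i$ is an indicator function, we call $\mathcal P$ a *feasibility problem*, and then $\Gamma=0$.

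**Remark 1.** The function $h_i$ includes the local constraints, with any private variables minimised out. The graph need not be bipartite. Parallel edges are allowed, so a vector constraint can be split into scalar ones. Unbounded variables can be restricted to any balls known to contain a solution.

### B. ADMM with Fixed Penalties

Even without delays, fixed penalties do not give a good bound on every edge.

**Proposition 1.** *Consider a star with $m$ scalar edges, $R_e=1$, and any fixed positive edge penalties. There is a feasibility problem satisfying Assumption 1 on which synchronous ADMM [1, Algorithm 1], started at zero with the centre updating first, has the following behaviour. On one edge, the residuals of the iterate and of the running average are at least $1/2$ in magnitude at every iteration $1\le K\le\sqrt{m/2}$.*

## III. Network Model and Proposed Asynchronous ADMM Algorithm

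We use the server of [1], with clock cycles $k=0,\dots,K-1$, where $K\ge2$. Agent $i$ contacts the server at integer times $0=t_i^0<t_i^1<\cdots$, and we set $t_i^{-1}=-1$.

At each contact after time $0$, the agent uploads what it computed following its previous contact. It then receives all data uploaded for its edges up to and including the current time, with time stamps. Its *final contact* is the first one at or after time $K-1$. It is told to terminate at that contact, so $K$ need not be announced in advance.

Let $\tau_i$ be the longest gap between consecutive contacts up to the final one. Put $\tau_i=\infty$ if the agent stops before its final contact. For $e=(i,j)$ define

$$
\tau_e=\max\{\tau_i,\tau_j\},\qquad M_e=\min\{K,\,2\tau_e-1\},\qquad M=\sum_eM_e\le mK. \tag{2}
$$

These quantities appear only in the analysis.

**Tokens.** The multipliers on an edge are generated by *tokens*. The state of a token defines a multiplier map $\lambda:\mathcal B_e\to\mathbb R^{d_e}$, and the state changes when the token is *fed* a value $x\in\mathcal B_e$. We give two rules. Both have a parameter $\omega>0$, common to all edges, and we abbreviate $R=R_e$.

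*Rule Q (quadratic).* The state is $(a,\theta)$, initially $(0,\omega/R^2)$. The map is $\lambda(x)=\theta(x-a)$. Feeding $x$ performs

$$
b=2x-a,\qquad \gamma=\max\Big\{1,\frac{\|b\|}{2R}\Big\},\qquad (a,\theta)\leftarrow(b/\gamma,\ \gamma\theta). \tag{3}
$$

If $\gamma=1$, this is the reflection step of Peaceman–Rachford splitting, the symmetric form of ADMM. If the reflected point leaves the ball of radius $2R$, it is scaled back and the penalty is raised by the same factor. For this rule we set $\kappa=3$ and $\beta=3/8$.

*Rule H (hyperbolic).* Choose $\kappa>1$, put $\rho=\kappa R$, and define

$$
F_y(v)=\omega\cosh\Big(\frac{\|v-y\|}{\rho}\Big)\Big(1-\frac{\|v\|}{\rho}\Big)\exp\Big(\frac{\|v\|}{\rho}\Big). \tag{4}
$$

The state is $(y,g)$, initially $(0,0)$. The map and the feeding step are

$$
\lambda(x)=g-(\nabla F_{2x-y})(x),\qquad (y,g)\leftarrow\big(2x-y,\ (\nabla F_{2x-y})(x)\big), \tag{5}
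$$

where the subscript is held fixed when differentiating. For this rule we set $\beta=(\kappa-1)/(2\kappa)$.

**Lanes.** Each edge has lanes numbered $1,2,\dots$. A lane consists of two tokens, one held by each endpoint.

The algorithm gives agent $i$ a value $x_i^k$ for every cycle $k$. Cycle $k$ is *closed* on edge $e$ once both endpoints have uploaded their values for it. Each cycle $k$ is assigned to the lowest-numbered lane all of whose earlier cycles are closed at time $k$. In that cycle each endpoint $i$ uses the map, denoted $\lambda_{ie}^k$, of the token it holds in this lane. The token is then fed $x_{ie}^k$, and the two tokens change holders.

No token is transmitted. The lane of cycle $k$ and its state before that cycle depend only on uploads made by time $k$, so both endpoints can rebuild them from the server's record.

**Algorithm 1** (agent $i$, at contact $t_i^n$)

**Repeat:**

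1. If $n\ge1$, upload the previous solution of (6). Receive the new records.
2. Let $I=\{k:\ t_i^{n-1}<k\le\min(t_i^n,K-1)\}$. Rebuild $\lambda_{ie}^k$ for all $e\ni i$ and $k\in I$.
3. Find $x_i$ such that
$$
0\in\partial h_i(x_i)+\frac1{|I|}\sum_{k\in I}\big(\lambda_{ie}^k(x_{ie})\big)_{e\ni i}, \tag{6}
$$
and set $x_i^k=x_i$ for all $k\in I$.

**Until** the final contact has been processed.

**Output:** $\bar x_i=\frac1K\sum_{k=0}^{K-1}x_i^k$.

Under Rule Q, (6) minimises $h_i$ plus a quadratic with one scalar penalty per edge, which is an ordinary ADMM subproblem. Under Rule H it is a strongly monotone inclusion, and it is a convex minimisation when the edges are scalar. In both cases $\bar x_i\in\operatorname{dom}h_i$, so the local constraints hold exactly.

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with Rule Q or Rule H, any $\omega>0$ and any schedule. Then:*

1) *Every edge with $\tau_e<\infty$ satisfies*
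$$
\|r_e(\bar x)\|\le\frac{\kappa R_e(2\tau_e-1)\Lambda}{K}, \tag{7}
$$
*where*
$$
\Lambda=\ln\frac{2M+K\Gamma/\omega}{\beta}\ \le\ \ln\frac{K(2m+\Gamma/\omega)}{\beta}. \tag{8}
$$

2) *If every agent makes its final contact, then*
$$
h(\bar x)-h^*\le\frac{2\omega M}{K}\le2\omega m. \tag{9}
$$

3) *Suppose there are multipliers $\lambda_e^*$ with $h(x)+\sum_e\langle\lambda_e^*,r_e(x)\rangle\ge h^*$ for all $x$. Then (7) also holds with*
$$
\Lambda=2\ln\frac{2M+(\kappa/\omega)\sum_eM_eR_e\|\lambda_e^*\|}{\beta}. \tag{10}
$$

**Remark 2.** The last expression in (8) contains no delays. The resulting bound for an edge is therefore unchanged if other agents slow down or stop. Choosing $\omega=\eta/(2m)$ gives $h(\bar x)\le h^*+\eta$ in (9), and $\eta$ enters (7) only through the logarithm.

**Remark 3.** If $\max_i\tau_i=o(K/\ln K)$, then (7), (9) and lower semicontinuity show that every limit point of $\bar x$, as $K\to\infty$, solves $\mathcal P$. With bounded delays and a saddle point, (10) is bounded in $K$ and the rate is $O(1/K)$.

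## IV. Lower Bound and Comparison

Call an algorithm *local* if the server forwards uploads only between agents that share an edge, as it does in [1]. Each agent may know the whole graph, the schedule and a complete description of its own $h_i$. It may use shared randomness, unlimited computation and messages of unlimited size, and it may relay what it has received. After its final contact it must output a point $\hat x_i\in\operatorname{dom}h_i$. Nothing is required of the cost.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let all agents make contact at the multiples of $\tau$, put $H=\lceil K/\tau\rceil$, and let $m\ge2CH$. There is a bipartite graph with at most $m$ scalar edges of radius $R$, and degrees at most three, on which every local algorithm satisfies*

$$
\max_e\ \mathbb E|r_e(\hat x)|\ \ge\ \frac{2(1-\delta)R}{3}\left(2+\frac{H}{\log_2(m/(CH))}\right)^{-1} \tag{11}
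$$

*for some feasibility problem with polyhedral local sets that satisfies Assumption 1. The same holds if $\frac12\|x_i\|^2$ is added to every $h_i$.*

Let $r^*(m,K,\tau)$ be the infimum over local algorithms of the worst-case value of $\max_e\mathbb E\|r_e(\hat x)\|$. The worst case is over feasibility problems satisfying Assumption 1 with at most $m$ edges of radius $R$, and over schedules with all $\tau_i\le\tau$.

**Corollary 1.** *If $m\to\infty$ with $\ln K=o(\ln m)$ and $\tau\ln m=o(K)$, then*

$$
\Big(\frac{2}{3\ln2}-o(1)\Big)\frac{R\tau\ln m}{K}\ \le\ r^*(m,K,\tau)\ \le\ (1+o(1))\frac{R(2\tau-1)\ln m}{K}.
$$

*Proof:* In this regime $H\sim K/\tau$, $\log_2(m/(CH))\sim\log_2m$ and $H/\log_2m\to\infty$. The lower bound follows from (11), since $\delta$ is arbitrary. For the upper bound use Rule H with $\kappa=1+1/\ln m$. Since $\Gamma=0$, (8) gives $\Lambda\le(1+o(1))\ln m$. ∎

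The lower constant is $2/(3\ln2)=0.9617\ldots$. In this regime with $\tau=1$, sending complete problem descriptions therefore improves the worst case by less than 4% over sending one primal value per edge and cycle. For general $\tau$, the two bounds differ asymptotically by a factor below $2.08$.

On the star of Proposition 1, Rule Q has residual at most $3\ln(6m)/K$. It reaches accuracy $1/2$ in $O(\log m)$ iterations, whereas fixed penalties need order $\sqrt m$.

For a comparison with [8]–[10], consider a feasible system $a_i^{\mathsf T}z\le b_i$, $z\in[-1,1]^n$, with $m$ nonzero coefficients. Assign an agent to each row and each variable, and an edge to each nonzero coefficient. With $\tau=1$ and Rule Q, the variable agents output $\bar z$ satisfying

$$
a_i^{\mathsf T}\bar z-b_i\le\frac{3\|a_i\|_1\ln(6m)}{K}\qquad\forall i.
$$

This is the order obtained by area convexity, here reached with weighted projections alone. Theorem 1 extends it to general convex agents with unknown and unequal delays.

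## V. Conclusion

For convex problems with bounded shared variables, a server that performs no computation is enough for every consensus constraint to converge at the speed of its own two agents, up to a logarithm. For local algorithms on large networks, the factor $\ln m$ is unavoidable.

Three questions remain open: (i) closing the gap between the constants in Corollary 1; (ii) dispensing with known radii; (iii) deciding whether an aggregator that only queries the local solvers can avoid the logarithm.

## Appendix: Convergence Analysis and Lower Bounds

**Lemma 1.** *For every $y$, the function $F_y$ is concave on the ball $\|v\|\le\rho$. The map $\lambda$ in (5) is continuous and strongly monotone on $\mathcal B_e$.*

*Proof:* By scaling, take $\omega=\rho=1$. Write $F_y=E\phi$, where $E(v)=\cosh\|v-y\|$, $\phi(v)=(1-s)e^s$ and $s=\|v\|$. Both factors are twice continuously differentiable. Since $\sinh t\le\cosh t$ and $\sinh t\le t\cosh t$ for $t\ge0$,

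$$
\|\nabla E\|\le E,\qquad 0\preceq\nabla^2E\preceq E\,\mathrm{Id}.
$$

Also $\nabla\phi=-e^sv$ and $\nabla^2\phi=-e^s(\mathrm{Id}+vv^{\mathsf T}/s)$, where the last term is zero at $v=0$. For $0<s\le1$ and any $\xi$ we obtain

$$
\begin{aligned}
\xi^{\mathsf T}\nabla^2F_y\,\xi&\le Ee^s\Big[(1-s)\|\xi\|^2+2\|\xi\|\,|v^{\mathsf T}\xi|-\|\xi\|^2-\frac{(v^{\mathsf T}\xi)^2}{s}\Big]\\
&=-\frac{Ee^s}{s}\big(s\|\xi\|-|v^{\mathsf T}\xi|\big)^2\le0 .
\end{aligned}
$$

Continuity covers $s=0$, which proves concavity.

Replacing $y$ by $2x-y$ preserves $E(x)$ and reverses $\nabla E(x)$. Hence

$$
\lambda(x)=g+\phi(x)\nabla E(x)-E(x)\nabla\phi(x).
$$

The symmetric part of its Jacobian is $\phi\nabla^2E-E\nabla^2\phi\succeq\mathrm{Id}$. ∎

The next lemma shows that a token absorbs an amount of energy that is exponential in the alternating sum of its inputs.

**Lemma 2.** *Feed a token any values $v_0,\dots,v_{n-1}\in\mathcal B_e$, starting from its initial state. Let $\mu_t=\lambda(v_t)$, evaluated just before $v_t$ is fed. Define $y_0=0$ and $y_{t+1}=2v_t-y_t$. Under either rule, every $u\in\mathcal B_e$ satisfies*

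$$
\sum_{t=0}^{n-1}\langle\mu_t,v_t-u\rangle\ \ge\ \beta\omega\exp\Big(\frac{\|y_n\|}{\kappa R}\Big)-\omega. \tag{12}
$$

*Proof:* It suffices to construct functions $A_t$ with $A_0\equiv\omega$ such that, on $\mathcal B_e$,

$$
A_{t+1}(u)\le A_t(u)+\langle\mu_t,v_t-u\rangle, \tag{13}
$$

$$
A_t(u)\ge\beta\omega\exp\big(\|y_t\|/(\kappa R)\big). \tag{14}
$$

*Rule Q.* Put

$$
A_t(u)=\frac{\theta_t}{4}\big(\|a_t\|^2-2\langle a_t,u\rangle+4R^2\big),
$$

so that $A_0\equiv\omega$. Replacing $a_t$ by $b_t=2v_t-a_t$ changes this expression by

$$
\theta_t\langle v_t-a_t,v_t-u\rangle=\langle\mu_t,v_t-u\rangle.
$$

If $\gamma_t>1$, then $\|b_t\|=2R\gamma_t$. The rescaling in (3) preserves the term linear in $u$ and changes the remainder by $-\theta_tR^2(\gamma_t-1)^2\le0$. This proves (13).

We have $\|a_t\|\le2R$, so $\|b_t\|\le4R$ and $1\le\gamma_t\le2$. It follows that

$$
\|b_t-a_{t+1}\|=2R(\gamma_t-1)\le2R\log_2\gamma_t.
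$$

Since $y_{t+1}-a_{t+1}=-(y_t-a_t)+(b_t-a_{t+1})$, summation gives

$$
\|y_t\|\le2R+2R\log_2(\theta_t/\theta_0).
$$

Using $\|a_t\|^2-2\langle a_t,u\rangle\ge-R^2$, we conclude that

$$
A_t(u)\ge\tfrac34\theta_tR^2\ge\tfrac38\,\omega\,2^{\|y_t\|/(2R)}.
$$

This implies (14), because $(\ln2)/2>1/3$.

*Rule H.* Here $y_t$ is the first component of the state. Put $A_0\equiv\omega$ and

$$
A_{t+1}(u)=F_{y_{t+1}}(v_t)+\langle g_{t+1},u-v_t\rangle.
$$

Each $A_t$ is a tangent plane of $F_{y_t}$ with slope $g_t$. For $t=0$ the point of tangency is the origin. By Lemma 1, $A_t\ge F_{y_t}$ on $\mathcal B_e$. Since $\|v_t-y_{t+1}\|=\|v_t-y_t\|$,

$$
A_{t+1}(v_t)=F_{y_t}(v_t)\le A_t(v_t).
$$

The affine function $A_{t+1}-A_t$ has slope $-\mu_t$, so (13) follows. Finally, with $s=\|u\|/\rho\le1/\kappa$,

$$
A_t(u)\ge F_{y_t}(u)\ge\frac\omega2\,e^{\|y_t\|/\rho-s}(1-s)e^{s}\ge\beta\omega\,e^{\|y_t\|/\rho},
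$$

which is (14). ∎

**Proof of Theorem 1:**

*Part 0 (the iterates are defined).* Write $T(x_i)$ for the averaged map in (6). The map $x_i\mapsto\operatorname{prox}_{h_i}(x_i-T(x_i))$ is continuous and sends $\prod_{e\ni i}\mathcal B_e$ into itself. By Brouwer's theorem it has a fixed point, which solves (6). The solution is unique because $T$ is strongly monotone.

Give every agent that stops a fictitious final contact at time $K$. The maps $\lambda_{ie}^k$ with $k<K$ depend only on uploads made by time $K-1$, so no other agent's values change. All $x_i^k$ with $0\le k<K$ are now defined. We keep the original values of $\tau_i$.

*Part 1 (number of lanes).* Suppose $\tau_e<\infty$, and let $0\le k'\le k-(2\tau_e-1)$ with $k<K$. An endpoint of $e$ processes cycle $k'$ at a contact no later than $k'+\tau_e-1<K-1$. It uploads the result at its next contact, no later than $k'+2\tau_e-1\le k$.

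Thus at most $2\tau_e-2$ earlier cycles are not closed at time $k$, and cycle $k$ is assigned to one of the first $2\tau_e-1$ lanes. No edge can use more than $K$ lanes. Hence edge $e$ uses at most $M_e$ lanes, and at most $2M$ tokens are used in total.

*Part 2 (energy balance).* By (6) and the subgradient inequality, each block $I$ of agent $i$ satisfies

$$
\sum_{k\in I}\Big[h_i(x_i^k)-h_i(x_i^*)+\sum_{e\ni i}\big\langle\lambda_{ie}^k(x_{ie}^k),\,x_{ie}^k-x_e^*\big\rangle\Big]\le0.
$$

We sum over all blocks and agents, and group the inner products by token. Both endpoints of $e$ use the same comparison point $x_e^*$, so Lemma 2 applies to each group.

For a used token $p$ on edge $e$, let $y^p$ be the final vector $y_n$ of Lemma 2, and put $Z_p=\|y^p\|/(\kappa R_e)$. Convexity of $h$ gives

$$
K\big(h(\bar x)-h^*\big)+\beta\omega\sum_p\exp(Z_p)\le2\omega M. \tag{15}
$$

Dropping the exponential terms proves (9). Since $h(\bar x)-h^*\ge-\Gamma$, inequality (15) also shows that $Z\overset{\rm def}{=}\max_pZ_p$ is at most the value $\Lambda$ in (8).

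*Part 3 (residuals).* Consider a lane of $e=(i,j)$ with cycles $k_0<\dots<k_{n-1}$. One of its tokens, $p$, is fed $x_{ie}^{k_0},x_{je}^{k_1},x_{ie}^{k_2},\dots$. The other, $q$, is fed $x_{je}^{k_0},x_{ie}^{k_1},x_{je}^{k_2},\dots$. In Lemma 2 we have $y_n=2\sum_t(-1)^{n-1-t}v_t$, and therefore

$$
y^p-y^q=2(-1)^{n-1}\sum_{t=0}^{n-1}r_e(x^{k_t}).
$$

The residuals in one lane thus sum to a vector of norm at most $\kappa R_eZ$. Summing over the lanes of $e$ gives

$$
K\|r_e(\bar x)\|\le\kappa R_eM_eZ, \tag{16}
$$

which proves (7).

*Part 4 (the case with multipliers).* By (16),

$$
K\big(h^*-h(\bar x)\big)\le\kappa Z\sum_eM_eR_e\|\lambda_e^*\|.
$$

Substitute this into (15) and use $\max\{1,Z\}\le\exp(Z/2)$. This gives

$$
\beta\exp(Z/2)\le2M+\frac\kappa\omega\sum_eM_eR_e\|\lambda_e^*\|.
$$

Together with (16), this proves statement 3). ∎

**Proof of Theorem 2:**

*Part 1 (a cubic graph whose small sets expand).* We use a standard property of random regular graphs (see [23]) and include its proof. Choose $c\in(0,1/4]$ with $16e(2c)^{\delta/2}\le1/3$. For even $N$, give each of $N$ vertices three half-edges and match the half-edges uniformly at random. Loops and parallel edges are allowed.

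Fix a set of $a\le cN$ vertices, and expose the partners of its half-edges one at a time. There are at most $3a$ exposures. Each falls inside the set with conditional probability at most $3a/(3N-6a)\le2a/N$. The probability that some such set spans more than $(1+\delta/2)a$ edges is therefore at most

$$
\sum_{1\le a\le cN}\Big(\frac{eN}{a}\Big)^a2^{3a}\Big(\frac{2a}{N}\Big)^{(1+\delta/2)a}\le\sum_{a\ge1}3^{-a}<1.
$$

Hence there is a cubic multigraph in which at least $(1-\delta)|S|$ edges leave every vertex set $S$ with $|S|\le cN$.

*Part 2 (the network).* Put $C=24/c$ and $D=\log_2(m/(CH))\ge1$. Let $\ell$ be the least even integer with $\ell\ge H/D$. Then $\ell\le2+H/D$ and $\ell\le2H$. Let $N$ be the largest even integer with $N\le m/(3H)$, so that $N\ge m/(6H)$.

Replace every edge of the cubic multigraph by a path of $\ell$ edges. The result is bipartite and has $3N\ell/2\le m$ edges. We call the $N$ original vertices *junctions*.

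Regard $x_{ie}\in[-R,R]$ as a flow along the oriented edge $e$. Let $\operatorname{out}_i(x_i)$ be the net flow out of agent $i$ according to its own variables. Agents inside the paths have the constraint $\operatorname{out}_i=0$. A junction is either *active*, with the constraint $\operatorname{out}_i\ge(1-\delta)R$, or *free*, with only the bounds on its variables.

*Part 3 (feasible instances).* For each edge $e$, let $\mathcal P_e$ be the problem whose active junctions are exactly those within distance $H$ of an endpoint of $e$. In the cubic multigraph, these junctions lie within distance $H/\ell\le D$ of an end of the edge whose path contains $e$. Their number is at most

$$
2(2^{D+1}-1)<\frac{4m}{CH}\le cN.
$$

By Part 1, every set $S$ of active junctions has outgoing capacity at least $(1-\delta)R|S|$. The max-flow min-cut theorem then gives a flow, bounded by $R$ on each edge, that sends $(1-\delta)R$ from every active junction to the free junctions. Thus $\mathcal P_e$ satisfies Assumption 1.

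*Part 4 (indistinguishability).* By induction, an upload at time $n\tau$ depends only on the shared randomness and on the functions of agents within distance $n-1$ of the sender. The final contact occurs by time $H\tau$. The output of an agent therefore depends only on the shared randomness and on the functions within distance $H$.

Let $X_i$ be the output of agent $i$ when all junctions within distance $H$ of it are active. On $\mathcal P_e$ with $e=(i,j)$, the two endpoints output $X_i$ and $X_j$. In particular, each $X_i$ satisfies the constraint of a path agent or of an active junction. Summing these constraints gives

$$
(1-\delta)RN\le\sum_i\operatorname{out}_i(X_i)=\sum_er_e(X).
$$

There are $3N\ell/2$ edges, so some edge $e$ satisfies

$$
\mathbb E|r_e(X)|\ge\frac{2(1-\delta)R}{3\ell}.
$$

The left-hand side is the expected residual of the algorithm on edge $e$ of $\mathcal P_e$. Since $\ell\le2+H/D$, (11) follows. The argument is unchanged if $\frac12\|x_i\|^2$ is added to every $h_i$. ∎

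**Proof of Proposition 1:** Let $\theta_e$ be the penalties and let $e_0$ have the smallest one, so that $\alpha=\theta_{e_0}/\sum_e\theta_e\le1/m$. The centre requires all its variables to equal a common $z\in[-1,1]$. The leaf on $e_0$ requires its variable to equal $1$, and the other leaves accept any value in $[-1,1]$. The point with all variables equal to $1$ is feasible.

By induction, the other leaves copy $z$ and their multipliers stay at zero. After $k$ iterations, the multiplier on $e_0$ is $-\theta_{e_0}\sum_{s=1}^k(1-z^s)$. Thus $z^1=0$, and $z^{k+1}$ is the projection onto $[-1,1]$ of

$$
(1-\alpha)z^k+\alpha+\alpha\sum_{s=1}^k(1-z^s).
$$

It follows that $0\le z^{k+1}\le z^k+\alpha(k+1)$, and hence $z^k\le k^2/m$. For $k\le\sqrt{m/2}$ we have $1-z^k\ge1/2$, and the same bound holds for the running average. ∎
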